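# Probability from Approximate Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an error law for the reconstruction of probability from order and entropy:

$$\text{Error in Probability}\;\asymp\;\frac{\text{Error in Shannon Entropy}}{\ln n}$$

Here $n\ge3$ is the number of outcomes. We consider isomorphisms of the Bayesian order which fix the pure states and change the entropy of every state by at most $\varepsilon$. 1. For Shannon entropy and $0<\varepsilon\le\ln n$, the largest possible change in the probability of a property is $\varepsilon/\ln n$, up to absolute constant factors. 2. We find the corresponding rate for mixtures of Rényi entropies. The error in probability vanishes for all $\varepsilon=o(\ln n)$ iff the mixture has an atom at Shannon entropy. 3. For Shannon entropy, with $n\to\infty$ and $(\ln n)/n\ll\varepsilon\ll\ln n$, the largest loss of fidelity is $(8+o(1))\,\varepsilon/\ln n$, and an explicit construction attains it. All three results also hold for the spectral order on quantum states, again for isomorphisms which fix every pure state.

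## 1 Introduction

Coecke and Martin [4] ordered the classical states $\Delta^n$ and the quantum states $\Omega^n$ by how informative they are. Coecke [3] then showed that the classical order can be built from a Boolean algebra and a chain, and that Shannon entropy supplies the numerical information which the order lacks. By his Corollary 5.2, an order-isomorphism of $\Delta^n$ which fixes the pure states and preserves entropy is the identity. That corollary asks for exact values of entropy. It also holds for any function which is strictly monotone along the coordinate axes of the order, so it gives Shannon entropy no special role.

We determine how far exactness can be relaxed. For $n\ge3$, and with the pure states held fixed:

1. Shannon entropy known within $\varepsilon\le\ln n$ determines all probabilities within $O(\varepsilon/\ln n)$, and no better (Theorem 5.3).
2. Among mixtures of Rényi entropies, only those with a Shannon component tolerate every error $o(\ln n)$ (Corollary 5.4).
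3. For $n\to\infty$ and $(\ln n)/n\ll\varepsilon\ll\ln n$, the optimal constant for Shannon entropy is $8$, both for the loss of fidelity and for properties of vanishing probability (Theorem 6.4).

Thus entropy rounded to the nearest bit determines probability with an error that *decreases* as the system grows. The proof in [3] reads entropy on the axes only, and approximate readings there give no such bound (Remark 5.6). We instead add a dominant outcome to the state under examination, so that a small change of the state causes a large change of entropy.

We know of no earlier quantitative form of Coecke's corollary; for later work on these orders see [1, 5, 12]. The first claim reverses the leading term of the Fannes–Audenaert inequality [2, 7], for suprema over all states and within the class of order-isomorphisms. It contrasts with the stability problem for Wigner's theorem, where Cuesta and Wolf [6] showed that the bound must deteriorate with dimension. The sensitivity of entropy at states with one large and many small probabilities is well known. Such states maximize the variance of the surprisal, by a theorem of Reeb and Wolf [10] which we use in Section 6.

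## 2 Preliminaries

Logarithms are natural, and $L:=\ln n$. Unless stated otherwise $n\ge3$, so $L>1$. We write $\Delta^n$ for the probability distributions on $n$ outcomes and $\Omega^n$ for the density operators on $\mathbb C^n$.

**Definition 2.1** [4]. In the *Bayesian order* on $\Delta^n$, $x\sqsubseteq y$ means that after a common permutation both lists are non-increasing and $x_iy_{i+1}\le x_{i+1}y_i$ for all $i<n$. In the *spectral order* on $\Omega^n$, $x\sqsubseteq y$ means that the lists of eigenvalues in some common orthonormal eigenbasis are so related.

Both orders are closed relations, by compactness. Hence the limit of an increasing sequence is its supremum.

A *property* $a$ is a set of outcomes, respectively a subspace, and $x(a)$ is its probability in state $x$. We only compare jointly diagonal states. For these, the distance and the fidelity are

$$\operatorname{dist}(x,y):=\sup_a|x(a)-y(a)|=1-\sum_i\min(x_i,y_i),\qquad F(x,y):=\Bigl(\sum_i\sqrt{x_iy_i}\Bigr)^2 .$$

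The Rényi entropies are $H_\alpha(x)=(1-\alpha)^{-1}\ln\sum_ix_i^\alpha$, extended to $\alpha\in\{0,1,\infty\}$ by limits. We write $H:=H_1$ for Shannon (or von Neumann) entropy.

**Definition 2.2.** An *entropy* is a mixture $\mu=\int H_\alpha\,dm(\alpha)$, where $m$ is a probability measure on $[0,\infty]$ which is not concentrated at $0$. Its *resolution* is

$$R=R_n(\mu):=\int\rho_\alpha\,dm(\alpha),\qquad \rho_\alpha:=\frac{\alpha}{|\alpha-1|}\bigl(1-n^{-|\alpha-1|}\bigr),$$

with the limiting values $\rho_1=L$ and $\rho_\infty=1$.

Every normalized entropy which is additive, invariant under relabeling and embedding, and monotone under mixing is a mixture of Rényi entropies; see [11], which builds on [8, 9]. This motivates the definition but is not used below.

**Definition 2.3.** A *regauging* is an order-isomorphism $h$ of $\Delta^n$, or of $\Omega^n$, which fixes every pure state. Its *defect* is $\sup_x|\mu(h(x))-\mu(x)|$. We set

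$$\operatorname{Err}_n^\mu(\varepsilon):=\sup\{\operatorname{dist}(x,h(x))\mid x\text{ a state},\ h\text{ a regauging of defect}\le\varepsilon\}.$$

Corollary 5.2 of [3] says that $\operatorname{Err}_n^H(0)=0$ on $\Delta^n$. The next section shows that $\operatorname{Err}_n^\mu$ is the same for $\Delta^n$ and $\Omega^n$.

## 3 Gaps and gauges

For a list of *gaps* $g\in[0,\infty]^{n-1}$ set

$$w_i(g):=e^{-(g_1+\dots+g_{i-1})},\qquad Z(g):=\sum_{i=1}^nw_i(g),\qquad [g]:=w(g)/Z(g).$$

Lists are compared pointwise. A maximal chain $\vec a=(a_1\subset\dots\subset a_{n-1})$ of nontrivial properties orders the outcomes, respectively selects an ordered orthonormal basis up to phases. Let $\vec a\cdot g$ be the state with probabilities $[g]$ in that order.

Every state has this form. It determines, and is determined by, its gaps up to and including the first infinite one, together with the $a_k$ at which these gaps are nonzero. Definition 2.1 becomes

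$$x\sqsubseteq y\iff x=\vec a\cdot g\ \text{ and }\ y=\vec a\cdot g'\ \text{ for some }\vec a\text{ and some }g\le g'. \tag{1}$$

Call a state *faithful* if all its gaps are finite. The states below a faithful $\vec a\cdot g$ are exactly the $\vec a\cdot g'$ with $g'\le g$.

A *gauge* is a tuple $f=(f_1,\dots,f_{n-1})$ of increasing bijections of $[0,\infty]$. It acts on lists by $f(g)_k:=f_k(g_k)$. The classical case of the next proposition is contained in [3, Theorem 5.1]. We adapt that argument to cover the quantum case too.

**Proposition 3.1.** *For each regauging $h$ and each chain $\vec a$ there is a gauge $f$ with $h(\vec a\cdot g)=\vec a\cdot f(g)$ for all $g$. Conversely, any gauge, used on all chains, defines a regauging.*

**Proof.** A state lies below a pure state iff the latter is one of its most likely outcomes, respectively lies in its top eigenspace. So the uniform state $u_a$ on a nontrivial property $a$ is the infimum of the pure states in $a$, and $h$ fixes it. A state is faithful iff it lies above no such $u_a$. Hence $h$ permutes the faithful states.

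For $0<t<\infty$ let $c_a(t)$ be the state whose only nonzero gap equals $t$ and is located at $a$. These are exactly the faithful states, other than the bottom, whose down-sets are chains. Two of them are comparable iff they have the same $a$, and $\sup_tc_a(t)=u_a$. Therefore $h(c_a(t))=c_a(f_a(t))$ for an increasing bijection $f_a$ of $(0,\infty)$. Extend it to $[0,\infty]$ and put $f_k:=f_{a_k}$.

A faithful state $\vec a\cdot g$ is determined by the $c_a(t)$ below it, which are those with $a=a_k$ and $t\le g_k$ for some $k$. This proves the formula for finite $g$. For general $g$, truncate the gaps at a finite level and take the supremum as the level grows.

The converse follows from (1) and the description of states preceding it, since each $f_k$ fixes $0$ and $\infty$. $\square$

We may therefore work with lists alone. Call $f$ an *$\varepsilon$-gauge* if $|\mu[f(g)]-\mu[g]|\le\varepsilon$ for all $g$. Its inverse is then an $\varepsilon$-gauge as well.

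Gauges preserve $H_0$, and $\rho_0=0$. So we may discard any mass of $m$ at $0$, after which $\mu$ is continuous.

## 4 Slopes

Let $T_k(g):=\sum_{i>k}[g]_i$, and let $\partial_k$ be the derivative in a finite gap $g_k$. An infinite gap is always held fixed, and merely shortens the sums below. We have

$$\partial_k\ln Z=-T_k,\qquad \partial_lT_k=T_kT_l-T_{\max(k,l)}\le0 .$$

Integrating along a segment gives, for finite lists $g\le g'$ and $d\ge0$,

$$\frac{Z(g'+d)}{Z(g')}\ \ge\ \frac{Z(g+d)}{Z(g)}. \tag{2}$$

**Lemma 4.1 (Slopes).** *Let $x=[g]$ and $0<c\le1$.*

1. *We have $0\le-\partial_k\mu[g]\le3R$.*
2. *If $g_1+\dots+g_j\ge cL$, then $-\partial_k\mu[g]\ge cR\,x_1T_{\max(j,k)}(g)$.*

**Proof.** It suffices to treat $\mu=H_\alpha$ and integrate over $\alpha$. Let first $\alpha\ne1,\infty$. Let $u$ be whichever of $[g]$ and $[\alpha g]$ has the smaller gaps, and let $v$ be the other. Differentiating $(1-\alpha)H_\alpha[g]=\ln Z(\alpha g)-\alpha\ln Z(g)$ gives

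$$-\partial_kH_\alpha[g]=\frac{\alpha}{|\alpha-1|}\,S,\qquad S:=|T_k(\alpha g)-T_k(g)|=\sum_{i\le k<l}v_iu_l\bigl(1-e^{-|\alpha-1|(g_i+\dots+g_{l-1})}\bigr).$$

For (2.), keep only the terms with $i=1$ and $l>\max(j,k)$. We have $v_1\ge x_1$, the tail sums of $u$ dominate those of $x$, and $1-e^{-cs}\ge c(1-e^{-s})$ for $s\ge0$. The bound follows.

For (1.), put $z=[\beta g]$. Since $-\ln z_i\ge0$,

$$-\beta\frac{d}{d\beta}T_k(\beta g)=\operatorname{Cov}_{i\sim z}(-\ln z_i,\,1_{i>k})\le H(z)\le L .$$

Hence $S\le\min(1,L|\ln\alpha|)\le\min(1,2L|\alpha-1|)\le3(1-e^{-L|\alpha-1|})$.

For $\alpha=1$, the identity $H=\ln Z+\sum_lg_lT_l$ gives $\partial_kH=\frac d{d\beta}T_k(\beta g)|_{\beta=1}$. This is the limit of $\partial_kH_\alpha$ as $\alpha\to1$, so both bounds persist. For $\alpha=\infty$ we have $H_\infty=\ln Z$, and both bounds are immediate. $\square$

Since $\partial_k(1/Z)=x_1T_k$, integrating (2.) yields our main tool.

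**Lemma 4.2 (Amplification).** *Let $g\le g'$ have the same infinite entries and agree at all indices below $j$. If $g_1+\dots+g_j\ge cL$ with $0<c\le1$, then*

$$\mu[g]-\mu[g']\ \ge\ cR\Bigl(\frac1{Z(g')}-\frac1{Z(g)}\Bigr).$$

## 5 Stability

Let $f$ be an $\varepsilon$-gauge and put $\delta:=\varepsilon/R$. The constants in $O(\cdot)$ are absolute. In the two lemmas we assume that $\delta$ is below a sufficiently small absolute constant.

We will create a dominant outcome by enlarging the first gap. So we begin by bounding the effect of $f$ on that gap.

**Lemma 5.1.** *For $0\le t\le L$ we have $|f_1(t)-t|=O(\delta)$.*

**Proof.** Suppose that a list $g$ and indices $k\le j$ satisfy

$$g_1+\dots+g_j\ge L/2,\qquad [g]_1\ge 3/10,\qquad T_j(g)\ge1/7. \tag{3}$$

Moving $g_k$ by at most $1/4$ changes each probability by a factor of at most $e^{1/4}$, and keeps the sum above $L/4$. By Lemma 4.1, $-\partial_k\mu\ge R/200$ in that range. As $\mu$ is monotone in $g_k$, any move of $g_k$ which changes $\mu$ by $O(\varepsilon)$ has size $O(\delta)$.

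Let $k\in\{1,2\}$ and $L/2\le t\le L$. Take the list whose weights $w_i$ are $k$ ones, then $\lceil e^t/3\rceil$ copies of $e^{-t}$, then zeros. There is room for these, because $2+\lceil n/3\rceil\le n$. The copies of $e^{-t}$ have total weight in $[1/3,4/3]$, so (3) holds with $j=k$. All gaps other than $g_k=t$ can be taken to be $0$ or $\infty$, and $f$ fixes these. Hence $|f_k(t)-t|=O(\delta)$.

Now let $t<L/2$. The list $(t,L-t,0,\dots,0)$ satisfies (3) with $k=1$ and $j=2$. By the previous paragraph $f$ moves its second gap by $O(\delta)$, which changes $\mu$ by $O(\varepsilon)$ by Lemma 4.1. So the move of the first gap alone also changes $\mu$ by $O(\varepsilon)$, and thus has size $O(\delta)$. $\square$

For a list $p$ with $p_1=0$, write $t\triangleright p$ for the list obtained by setting its first gap to $t$, and put $Y(p):=Z(p)-1$. Then

$$Z(t\triangleright p)=1+e^{-t}Y(p),\qquad f(t\triangleright p)=f_1(t)\triangleright f(p).$$

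**Lemma 5.2.** *Let $g$ be finite, and let $g^\vee$ be the pointwise maximum of $g$ and $f(g)$. Then*

$$Z(g^\vee)\ge(1-O(\delta))\max\{Z(g),Z(f(g))\}, \tag{4}$$

$$\|w(f(g))-w(g)\|_1=O(\delta)\,Z(g). \tag{5}$$

**Proof.** Since $w(g^\vee)$ lies below both $w(g)$ and $w(f(g))$, (4) implies (5). Put $d:=g^\vee-g$. By the symmetry between $f$ and $f^{-1}$, it suffices to show that $Z(g+d)/Z(g)\ge1-O(\delta)$. By (2) we may replace $g_k$ by $0$ wherever $d_k=0$. After this, $f(g)=g+d$.

Let $j\ge2$ be the first index with $g_2+\dots+g_j>L/4$, or $j:=n$ if there is none. Split $d=d^{(1)}+d^{(2)}+d^{(3)}$ along the index sets $\{1\}$, $[2,j)$ and $[j,n)$. By (2),

$$\frac{Z(g+d)}{Z(g)}\ \ge\ \prod_{i=1}^3\frac{Z(g+d^{(i)})}{Z(g)} .$$

Again by (2), to bound a factor from below we may replace $g$ in it by any list $p\le g$.

*The first factor.* If $g_1\le L$, it is at least $e^{-d_1}=1-O(\delta)$ by Lemma 5.1. Otherwise take $p=(g_1,0,\dots,0)$, so that $Z(p)\le2$. Lemma 4.2 gives $1/Z(f(p))-1/Z(p)\le\delta$, so the factor is at least $1-2\delta$.

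*The other two factors.* We may assume $d^{(i)}\neq0$. Let $p$ agree with $g$ on $[2,j)$ if $i=2$, and on $[2,n)$ if $i=3$, and let it vanish elsewhere. Put

$$t:=\ln Y(p)\in[0,L],\qquad r:=\frac{Y(p+d^{(i)})}{Y(p)}\le\frac{Z(p+d^{(i)})}{Z(p)} .$$

Since $p+d^{(i)}\le f(p)$, Lemmas 4.1 and 5.1 give

$$\mu[t\triangleright p]-\mu[t\triangleright(p+d^{(i)})]\le\mu[t\triangleright p]-\mu[t\triangleright f(p)]\le\varepsilon+3R\,|f_1(t)-t|=O(\varepsilon).$$

Lemma 4.2 applies to the left side with $c=1/4$. For $i=2$ it applies at index $1$, because $t\ge\ln(n-1)-L/4\ge L/4$. For $i=3$ it applies at index $j$. The two values of $Z$ are $2$ and $1+r$. Hence $\frac1{1+r}-\frac12=O(\delta)$, that is, $r\ge1-O(\delta)$. $\square$

**Theorem 5.3 (Stability).** *There is an absolute constant $C$ such that for every $n\ge3$, every $\varepsilon>0$ and every entropy $\mu$ as in Definition 2.2, on both $\Delta^n$ and $\Omega^n$,*

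$$\frac1{13}\min\Bigl(1,\frac{\varepsilon}{R_n(\mu)}\Bigr)\ \le\ \operatorname{Err}_n^\mu(\varepsilon)\ \le\ C\min\Bigl(1,\frac{\varepsilon}{R_n(\mu)}\Bigr).$$

*For Shannon and von Neumann entropy, $R_n=\ln n$.*

**Proof.** For the upper bound we may assume that $\delta$ is small, since distances are at most $1$. For finite $g$, (4) gives

$$\sum_i\min\bigl([g]_i,[f(g)]_i\bigr)\ \ge\ \frac{Z(g^\vee)}{\max\{Z(g),Z(f(g))\}}\ \ge\ 1-O(\delta).$$

This extends to all $g$ by continuity. Now apply Proposition 3.1.

For the lower bound fix $t_0>0$. Let $f_1(t):=t+\frac\delta3\min(1,t/t_0)$, and let the other $f_k$ be identities. By Lemma 4.1 this is an $\varepsilon$-gauge. As $t_0\to0$, the distance by which it moves $[(t_0,\infty,\dots,\infty)]$ tends to $\frac12\tanh(\delta/6)\ge\frac1{13}\min(1,\delta)$. $\square$

**Corollary 5.4.** *Fix an entropy $\mu=\int H_\alpha\,dm(\alpha)$. Then $\operatorname{Err}_n^\mu(\varepsilon_n)\to0$ for every positive sequence $\varepsilon_n=o(\ln n)$ iff $m(\{1\})>0$. For a single Rényi entropy of order $\alpha\notin\{0,1\}$, the error stays bounded away from $0$ for every constant $\varepsilon>0$.*

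**Proof.** By Theorem 5.3 the error vanishes iff $\varepsilon_n=o(R_n)$. We have $\rho_\alpha\le\min(\alpha L,\alpha/|\alpha-1|)\le2L$, and $\rho_\alpha$ is bounded in $n$ for each $\alpha\ne1$. Dominated convergence gives $R_n/L\to m(\{1\})$. If this limit is $0$, the sequence $\varepsilon_n=R_n$ is a counterexample. $\square$

**Remark 5.5.** The restriction $n\ge3$ is necessary. For $n=2$ and small $\varepsilon$, choose $t$ with $H[(t)]=\ln2-\varepsilon$. Every gauge which is the identity outside $[0,t]$ is an $\varepsilon$-gauge. Hence $\operatorname{Err}_2^H(\varepsilon)\ge(1-o(1))\sqrt{\varepsilon/2}$ as $\varepsilon\to0$.

**Remark 5.6.** It is not enough to control entropy on the axes, that is, on the states with one nonzero gap. Take $f_k(t):=t+n^{-1/2}\min(1,n^2t)$ for all $k$. On the axes $H$ changes by at most $3L/\sqrt n\to0$. The state with all gaps $n^{-2}$ is asymptotically uniform, but its image has mass $1-o(1)$ on the first $n^{3/4}$ outcomes. Their distance tends to $1$.

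## 6 The optimal constant

In this section $\mu=H$, so $R=L$ and $\delta=\varepsilon/L$.

**The construction.** We combine two distortions whose effects on entropy partly cancel. One suppresses the least likely outcomes, and the other flattens the whole state slightly. Let $0<\gamma\le1/16$.

1. Put $r:=\lfloor8\gamma n/(1+8\gamma)\rfloor$ and $k:=n-r$, so that $r/k\le8\gamma$. Assume that $r\ge1$.
2. Put $\lambda:=4\gamma/L$, and $f_i(t):=e^{-\lambda}t$ for $i\ne k$.
3. Let $f_k$ be *any* increasing bijection of $[0,\infty]$ with $f_k(t)\ge e^{-\lambda}t$.

**Proposition 6.1.** *This gauge has defect at most $\gamma L\,(1+O(\gamma+1/L))$.*

**Proof.** By continuity it suffices to consider finite $g$. Let $V(z)$ be the variance of $\ln z_i$ under $z$. For distributions on at most $n$ points, $V\le L^2/4+1$ by [10, Theorem 8]. Direct differentiation gives $\frac d{ds}H[e^{-s}g]=V[e^{-s}g]$. Hence

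$$H[f(g)]\le H[e^{-\lambda}g]\le H[g]+\kappa,\qquad\kappa:=\gamma L\,(1+4/L^2).$$

For the opposite direction, let $\hat g$ be $g$ with $g_k$ replaced by $\infty$. Put

$$z:=[\hat g],\qquad\theta:=kz_k\in(0,1],\qquad K:=\ln k-H(z)\ge0 .$$

Setting the gaps of $g$ from index $k$ on to $0$ can only raise its entropy. The resulting state is $(z_1,\dots,z_k,z_k,\dots,z_k)/(1+b)$, where $b:=rz_k\le8\gamma\theta$. Therefore

$$H[g]\le H(z)+\ln(1+b)+\frac b{1+b}(K-\ln\theta)\le H(z)+8\gamma(\theta K+1), \tag{6}$$

where we used $\theta-\theta\ln\theta\le1$.

Next we bound $V(z)$ from below. For $i\le k$ let $X_i:=\ln(kz_i)-K$ and $\chi_i:=1-2z_k/z_i\in[-1,1]$. Under $z$, the variable $X$ has mean $0$ and variance $V(z)$. Concavity of the logarithm gives $\sum_{i\le k}\ln(kz_i)\le0$, so $\mathbb E[X\chi]=-2z_k\sum_{i\le k}X_i\ge2\theta K$. Expanding $\mathbb E(X-L\chi/2)^2\ge0$ now gives

$$V(z)\ge2L\theta K-L^2/4 .$$

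Apply this inequality to each state $[e^{-s}\hat g]$ with $0\le s\le\lambda$. Along this path $\theta$ does not decrease, while $K$ stays nonnegative and drops by at most $\kappa$. Since $f(g)\le e^{-\lambda}\hat g$, integration yields

$$H[f(g)]\ge H[e^{-\lambda}\hat g]\ge H(z)+8\gamma(\theta K-\kappa)-\gamma L. \tag{7}$$

The terms $8\gamma\theta K$ in (6) and (7) cancel, leaving $H[g]-H[f(g)]\le\gamma L+8\gamma(1+\kappa)$. $\square$

**The matching bound.** Fix $0<\tau<1/10$, and let $f$ be an $\varepsilon$-gauge. In the next two statements $n$ is sufficiently large and $\delta$ is sufficiently small, both in terms of $\tau$. The constants in $O(\cdot)$ remain absolute.

For $2\le j<n$, call a list $p$ *$j$-flat* if both $v=p$ and $v=f(p)$ satisfy

$$v_1=\dots=v_{j-1}=0,\qquad Z(v)\le(1+2\tau)j,\qquad je^{v_j}\ge n/2 .$$

**Lemma 6.2.** *Let $p$ and $q$ be $j$-flat, with $f(p)\ge p$ and $f(q)\le q$. Then*

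$$\bigl(Z(p)-Z(f(p))\bigr)+\bigl(Z(f(q))-Z(q)\bigr)\le(8+O(\tau))\,\delta j .$$

**Proof.** We give both lists the same first gap, so that the effect of $f_1$ cancels. Put $t:=\ln(j-1)$ and $t':=f_1(t)$. By Lemma 5.1, $t'=t+O(\delta)$.

Let $v$ be any of $p,f(p),q,f(q)$. Then $1\le Y(v)/(j-1)\le1+4\tau$. Consider $x=[s\triangleright v]$ for $s$ between $t$ and $t'$, so that $x_1=1/2+O(\tau)$. The conditional distribution of $x$ on the outcomes $2,\dots,n$ does not depend on $s$. All but at most $4\tau$ of its mass is spread evenly over $j-1$ outcomes, so its entropy is $H'=t+O(\tau L)$. By the chain rule for entropy,

$$-\frac d{ds}H[s\triangleright v]=x_1(1-x_1)\bigl(H'+s-\ln Y(v)\bigr)=\frac t4+O(\tau L).$$

Thus $H[t'\triangleright v]=H[t\triangleright v]-A+O(\tau\varepsilon)$, where $A:=t(t'-t)/4$ does not depend on $v$. The defect bound at $t\triangleright p$ and at $t\triangleright q$ now gives

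$$H[t\triangleright p]-H[t\triangleright f(p)]\le\varepsilon-A+O(\tau\varepsilon),$$

$$H[t\triangleright f(q)]-H[t\triangleright q]\le\varepsilon+A+O(\tau\varepsilon).$$

We have $t+v_j\ge\ln(n/4)\ge(1-\tau)L$ and $Z(t\triangleright v)\le2+4\tau$. By Lemma 4.2, each left side is at least

$$\frac{(1-\tau)L}{(2+4\tau)^2\,j}$$

times the corresponding bracket in the statement. Adding the two inequalities proves the lemma. $\square$

**Proposition 6.3.** *Let $g$ be finite and $x=[g]$. There are an index $j$ and a positive multiple $\tilde y$ of $[f(g)]$ such that*

$$\tilde y_i=\bigl(1+O(\delta/\tau^3)\bigr)x_i\quad(i\le j),\qquad E:=\sum_{i>j}|\tilde y_i-x_i|\le(8+O(\tau))\,\delta .$$

**Proof.** Let $N:=\lceil(1-\tau)n\rceil<n$. Let $j$ be the largest index at most $N$ with $x_j\ge\tau^2/n$, and normalize $\tilde y$ by $\tilde y_j=x_j$.

For $i\le j$, apply (5) to the list obtained from $g$ by setting its gaps from index $i$ on to $0$. Its last $n-i+1\ge\tau n$ weights equal $w_i(g)$, and those of its image equal $w_i(f(g))$. Its total weight is at most $Z(g)+(n-i+1)w_i(g)$. So

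$$\Bigl|\frac{w_i(f(g))}{w_i(g)}-1\Bigr|\le O(\delta)\Bigl(1+\frac1{(n-i+1)x_i}\Bigr)=O(\delta/\tau^3).$$

Dividing the ratio at $i$ by the ratio at $j$ proves the first claim.

Let $g^*$ be $g$ with its gaps before index $j$ set to $0$. Then $E=x_j\|w(f(g^*))-w(g^*)\|_1$. Suppose $g^*=p+q$ with disjoint supports. Then $w_i(g^*)=w_i(p)w_i(q)$, and likewise for the images. As all weights lie in $[0,1]$,

$$E\le x_j\|w(f(p))-w(p)\|_1+\sum_{i>j}x_jw_i(p)\,|w_i(f(q))-w_i(q)|. \tag{8}$$

Note also that $jx_j\le1$.

*Case $j=N$.* Let $p$ consist of the gaps of $g^*$ which $f$ increases, and $q$ of the others. Both are $j$-flat, since $n\le(1+2\tau)j$. The claim follows from (8) and Lemma 6.2.

*Case $j<N$.* Let $p$ consist of the single gap $g_j$, and $q$ of the later gaps. For $i>j$ we have $x_jw_i(p)=x_{j+1}<\tau^2/n$. So (8) and (5) give

$$E\le x_j\,|Z(f(p))-Z(p)|+O(\tau^2\delta),\qquad x_jZ(p)\le jx_j+\tau^2 .$$

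If $jx_j\le\tau$, then $E=O(\tau\delta)$ by (5).

Otherwise $Z(p)\le(1+\tau)j$, and hence $Z(f(p))\le(1+2\tau)j$ by (5). For $v\in\{p,f(p)\}$ this gives $(n-j)e^{-v_j}\le j$, so that $je^{v_j}\ge\max(j,n-j)\ge n/2$.

- If $j\ge2$, then $p$ is $j$-flat. So is the list whose only nonzero gap is $\infty$ at index $j$, and $f$ fixes that list. Apply Lemma 6.2 to these two lists, in the order given by the sign of $f_j(g_j)-g_j$.
- If $j=1$, Lemma 4.2 with $c=1-\tau$ applies directly to $p$ and $f(p)$. It gives $|Z(f(p))-Z(p)|\le(1+O(\tau))\delta$.

In both cases $E\le(8+O(\tau))\delta$. $\square$

**Theorem 6.4 (Optimal constant).** *Let $n\to\infty$, and let $\varepsilon=\varepsilon_n$ satisfy $\varepsilon/\ln n\to0$ and $n\varepsilon/\ln n\to\infty$. Let $\omega_n>0$ tend to $0$. Let $h$ range over the regaugings of $\Delta^n$, or of $\Omega^n$, whose defect for $H$ is at most $\varepsilon$. Then*

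$$\sup_{h,\,x}\bigl(1-F(x,h(x))\bigr)=(8+o(1))\frac{\varepsilon}{\ln n},$$

$$\sup_{h,\,x,\,a\,:\ x(a)\le\omega_n}|h(x)(a)-x(a)|=(8+o(1))\frac{\varepsilon}{\ln n}.$$

*The upper bounds do not require $n\varepsilon/\ln n\to\infty$.*

**Proof.** *Upper bounds.* Let $x$ be faithful and $y=h(x)$, and take $\tilde y$ from Proposition 6.3. The number $1-F(x,y)$ is the squared Euclidean distance from $\sqrt x$ to the line through $\sqrt y$. Hence

$$1-F(x,y)\le\sum_i\bigl(\sqrt{x_i}-\sqrt{\tilde y_i}\bigr)^2\le O(\delta^2/\tau^6)+(8+O(\tau))\delta .$$

For a property $a$ there are $\pi_i\in[0,1]$ with $x(a)=\sum_i\pi_ix_i$ and $y(a)=\sum_i\pi_iy_i$. In the quantum case these are the diagonal entries of the projection onto $a$. Then

$$y(a)-x(a)=\frac{\sum_i(\pi_i-x(a))(\tilde y_i-x_i)}{\sum_i\tilde y_i}.$$

The denominator is $1+O(\delta/\tau^3)$. The numerator is at most $O(\delta/\tau^3)\,x(a)+(8+O(\tau))\delta$ in absolute value. The resulting bounds extend to all states by continuity. Divide by $\delta$, let $n\to\infty$, and then let $\tau\to0$.

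*Lower bounds.* Run the construction with $\gamma=(1-\tau)\delta$. Since $\delta\to0$ and $n\delta\to\infty$, we have $r/n=(8+o(1))\gamma$. By Proposition 6.1, the defect is at most $\varepsilon$ for large $n$.

We may let $f_k$ send an arbitrarily small gap to an arbitrarily large one. The regauging $h$ then sends a state arbitrarily close to the uniform state on $n$ outcomes to one arbitrarily close to the uniform state on $k$ outcomes. For these two uniform states, $1-F=r/n$.

For the second formula use $h^{-1}$, and let $a$ consist of the last $r$ outcomes. Its probability moves from arbitrarily near $0$ to arbitrarily near $r/n$. Finally let $\tau\to0$. $\square$

**Problem 6.5.** For unrestricted properties we have not determined the constant. In the range of Theorem 6.4, our results place $\operatorname{Err}_n^H(\varepsilon)\cdot(\ln n)/\varepsilon$ between $8-o(1)$ and $C$. Does it tend to $8$?

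**Interpretation.** Suppose two observers identify the abstract poset $D^n$ of [3] with $\Delta^n$, for $n\ge3$, and give the pure states the same names. Suppose also that they agree on the Shannon entropy of each element after rounding to a whole number of bits. Their identifications differ by a regauging of defect at most $\ln2$. They therefore agree on the probability of every property, in every state, within $C/\log_2n$.

Agreement within one bit on a Rényi entropy of any other fixed order permits a disagreement in probability which does not shrink with $n$. All Rényi entropies of positive order reconstruct probability when known exactly. At a fixed finite precision, Shannon entropy is the only one of them for which the error vanishes as the system grows.

## References

[1] S. Abramsky, *Information, processes and games*, arXiv:1604.02603.

[2] K. M. R. Audenaert, *A sharp continuity estimate for the von Neumann entropy*, J. Phys. A 40 (2007), 8127–8136.

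[3] B. Coecke, *Entropic geometry from logic*, Electronic Notes in Theoretical Computer Science 83 (2003); arXiv:quant-ph/0212065.

[4] B. Coecke and K. Martin, *A partial order on classical and quantum states*, Oxford University Computing Laboratory, Research Report PRG-RR-02-07 (2002).

[5] B. Coecke and K. Martin, *Partiality in physics*, arXiv:quant-ph/0312044.

[6] J. Cuesta and M. M. Wolf, *Are almost-symmetries almost linear?*, arXiv:1812.10019.

[7] M. Fannes, *A continuity property of the entropy density for spin lattice systems*, Commun. Math. Phys. 31 (1973), 291–294.

[8] G. Gour and M. Tomamichel, *Entropy and relative entropy from information-theoretic principles*, arXiv:2006.11164.

[9] X. Mu, L. Pomatto, P. Strack and O. Tamuz, *From Blackwell dominance in large samples to Rényi divergences and back again*, arXiv:1906.02838.

[10] D. Reeb and M. M. Wolf, *Tight bound on relative entropy by entropy difference*, IEEE Trans. Inf. Theory 61 (2015); arXiv:1304.0036.

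[11] R. Rubboli, E. Haapasalo and M. Tomamichel, *A complete characterisation of conditional entropies*, arXiv:2601.23213.

[12] J. van de Wetering, *Ordering information on distributions*, arXiv:1701.06924.
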